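# From Agreement to Instability: Lower Bounds for Every Proposal Policy in Decentralized Matching with Common Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan et al. (2026) introduce a decentralized matching protocol in which an activated agent sees $K$ random candidates and must propose to preferred ones, up to a budget $L$. Couples become permanent with probability $\rho$ per period. Their learning guarantees concern a proposer's local regret. We bound what any improvement in proposal selection, including complete information, can achieve for the market as a whole. Consider $n$ men and $n$ women, initially single and mutually acceptable, where each side shares a strict ranking of the other and every improvement is worth a proposal. For fixed $K$ and no commitment, under every policy, a constant fraction of all pairs keep blocking for $\Omega(n^2)$ periods with probability at least $0.9$. For fixed $K=L$, the expected final blocking fraction can be made to vanish if and only if $\rho n^2\to0$. As a special case, uniform random blocking-pair dynamics take $\Theta(n^3)$ expected steps to stabilize this market. If scores instead take $q$ equally populated levels, separated by more than the proposal threshold, approximate stability takes $2^{\Theta(q)}$ periods, for fixed $K=L$, large $q$, no commitment, and $n\to\infty$. These limits come from the rematching rule, and better acceptance models cannot remove them.

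## 1 Introduction

Stable matching is simplest when each side agrees on how to rank the other. The unique stable matching (Gale and Shapley, 1962) then pairs the best man with the best woman, the second with the second, and so on. Such markets are also the standard favorable case for uncoordinated rematching, which stabilizes them in polynomial time (Ackermann et al., 2011; Rudov, 2024). One might expect approximate stability to arrive much sooner. With complete preference lists, suitable distributed algorithms reach it in a number of rounds independent of market size (Ostrovsky and Rosenbaum, 2015).

Fan et al. (2026) combine decentralized rematching with LLM valuations and bandit learning of reciprocal acceptance. Agents of the same gender share a preference prompt and are validated against a gender-specific utility model, so common rankings are a natural idealization of their market. They prove local regret bounds and show that these bounds alone do not imply stability. They leave the connection between local learning and market outcomes open. In their experiments, giving one side prior knowledge changes those outcomes very little.

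We ask how much the best possible proposal policy could achieve within their protocol. The answer is limited by a cascade. An unsettled agent near the top breaks up couples below, and the displaced partners break up further couples. Sampling forces enough of these moves that no policy can stop the disturbance from growing as it descends.

We make three contributions, each for markets that start with everyone single and acceptable.

- **A time lower bound for every policy.** With strict common rankings, no commitment, and $n/K$ at least polylogarithmic in $L$, there remain $\Omega(Ln^2/K^2)$ blocking pairs for $\Omega(Ln^2/K^2)$ periods, with probability at least $0.9$. The time bound is tight when $L=K$. If ties, noise, or the proposal threshold blur $h$ consecutive ranks, the result holds with $h$ times the required market size and $1/h^2$ times the duration.
- **The commitment threshold.** With strict common rankings and fixed $K=L$, a constant commitment probability permits $o(n^2)$ expected final blocking pairs exactly when it is $o(n^{-2})$. The lower bound also covers adaptive schedules.
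- **An exponential example with coarse scores.** With $q$ equally populated score levels, fixed $K=L$, and no commitment, the large-market time to approximate stability is $2^{\Theta(q)}$.

Appendix A discusses earlier work. Appendix B contains the formal statements and complete proofs.

## 2 Markets with Common Rankings

There are $n$ men and $n$ women. Agent $a$ has utility $U_a(j)$ for candidate $j$ and reservation utility $r_a$. Proposals require an improvement of more than $\epsilon_U\ge0$.

**Definition 2.1.** For an integer $h\ge1$, the market is *$h$-common* if each side can be numbered $1,\dots,n$ so that, for every agent $a$,

$$
U_a(j)>r_a+\epsilon_U\quad\text{for all }j,
\qquad
U_a(j)>U_a(j')+\epsilon_U\quad\text{whenever }j'\ge j+h .
$$

We call the case $h=1$ *strict common rankings*. Larger $h$ permits disagreement. For example, suppose everyone is acceptable and $U_a(j)=v_j+\xi_{aj}$, with $v_j-v_{j+1}\ge g$ and $|\xi_{aj}|\le\sigma$. This market is $h$-common once $hg>2\sigma+\epsilon_U$.

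**Definition 2.2.** A *$q$-level market* has $n=qh$, with each side divided into $q$ ordered levels of $h$ agents. Everyone is indifferent within a level. Everyone prefers a better level to a worse one, and any partner to being single, by more than $\epsilon_U$.

A $q$-level market is $h$-common. Scores in $[0,1]$ allow $q$ of order $1/\epsilon_U$.

A man and a woman *block* a matching if each strictly prefers the other to their current situation. We write $\mathrm{bp}$ for the number of blocking pairs.

## 3 Decentralized Matching System

### 3.1 The Protocol

We use Algorithm 1 of Fan et al. (2026), with uniform exposure and $1\le L\le K\le n$. Everyone starts single and active. If $n_t$ agents per side are active, period $t$ consists of $2n_t$ activations of the following form.

1. A uniformly random active agent $a$ sees a uniformly random set of $\min\{K,n_t\}$ active agents on the other side.
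2. A candidate is *eligible* if its utility to $a$ exceeds that of $a$'s partner, or $r_a$ if $a$ is single, by more than $\epsilon_U$.
3. Agent $a$ proposes to distinct eligible candidates until one accepts, $L$ have rejected, or none remain. A receiver accepts any strict improvement.
4. Acceptance forms a temporary couple and leaves any former partners single.

After the activations, each temporary couple independently becomes permanent with probability $\rho_t$ and leaves the active market. The run ends at a chosen horizon or when nobody is active. The final matching contains all couples existing then.

### 3.2 What May a Policy Know?

A *policy* chooses the order of proposals in step 3. It may use all utilities, the entire history, the current exposure, and shared randomness. Only future random draws are hidden from it. This class includes Bandit-UCB, every warm start, and the oracle with zero local regret.

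It also includes the *Utility-only* baseline, which proposes in decreasing order of utility. Where a commitment schedule is allowed, both $\rho_t$ and the decision to stop may depend on the history.

## 4 Market-Level Results

### 4.1 How Long Does Sorting Take?

**Theorem (Informal) 1.** *In an $h$-common market without commitment, with $n$ at least a large constant times $Kh\log^4(2L)$, every policy retains $\Omega(Ln^2/K^2)$ blocking pairs throughout $\Omega(Ln^2/(Kh)^2)$ periods, with probability at least $0.9$.*

For $h=1$ and $L=K$, Utility-only reaches exact stability in $O(n^2/K)$ expected periods. In the range of the theorem, complete information therefore saves at most a constant factor. For fixed $K$, a small blocking fraction takes the same order of time as exact stability.

### 4.2 How Rare Must Commitment Be?

**Theorem (Informal) 2.** *Fix $K=L$ and take strict common rankings. Run the protocol with constant commitment probability $\rho=\rho(n)>0$ until nobody is active. Some policy achieves $\mathbb E[\mathrm{bp}]=o(n^2)$ if and only if $\rho n^2\to0$.*

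In particular, holding the experimental values $K=25$ and $\rho=0.05$ fixed as these markets grow leaves a positive expected blocking fraction under every policy.

### 4.3 Do Coarse Scores Help?

**Theorem (Informal) 3.** *Fix $K=L$ and a sufficiently large $q$, and let $n\to\infty$ in a $q$-level market without commitment. Under every policy, the time to reach a sufficiently small constant blocking fraction is $2^{\Theta(q)}$ periods.*

Coarse scores make this time independent of $n$. However, a positive proposal threshold is compatible with a time exponential in $1/\epsilon_U$.

## 5 Discussion

A proposal policy controls only the order in which improving candidates are approached. Under strict common rankings with a full budget, Utility-only already attains the optimal order of sorting time in the regime above. A better rate requires changing the protocol, for instance by letting agents decline an available improvement. Appendix C describes the scope of these conclusions.

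## A Related Work

### A.1 Random Paths to Stability

Roth and Vande Vate (1990) prove that satisfying random blocking pairs eventually yields stability. Ackermann et al. (2011) construct markets where this takes exponential time, and prove polynomial convergence in correlated markets. Rudov (2024) extends both conclusions and places assortative markets on the polynomial side. These are the closest results.

Their upper bounds wait for the best unsettled pair to meet, an argument we reuse in Proposition B.3. Their exponential lower bounds do not apply to common rankings. We show that the waiting argument gives the correct order under common rankings, even for approximate stability and informed proposers.

### A.2 Common Rankings and Commitment

Gai et al. (2006) and Mathieu (2008) study convergence under global and acyclic preferences in peer-to-peer systems. Boudreau (2008) simulates the effect of preference correlation. Axtell and Kimbrough (2008) study the decentralized process on which Fan et al. build. We know of no earlier tight lower bound for random rematching under common rankings, or of a commitment threshold that holds across all proposal policies.

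### A.3 Approximate Stability and Proof Techniques

The constant-round algorithms of Ostrovsky and Rosenbaum (2015) and Chang and Chatterjee (2026) remember rejections and permit many simultaneous proposals, so they lie outside our policy class. Lemma B.6 adapts the comparison of displacement with inversions in Diaconis and Graham (1977). Exponential drift estimates are standard (Hajek, 1982). The additional ingredient here is the amplification of a weighted deficit in Lemma B.8.

## B Theoretical Analysis of Sorting and Commitment

### B.1 Overview of Theoretical Results

- **R1. Persistent instability.** Theorem B.1 bounds the sorting time without commitment.
- **R2. Early commitment.** Theorem B.2 shows that early commitment preserves instability in the final matching.
- **R3. Tightness.** Proposition B.3 and Corollary B.4 give matching bounds for strict common rankings and a full budget.
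- **R4. Coarse scores.** Theorem B.5 gives exponential bounds in $q$-level markets.

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants. Their values may change between occurrences.

### B.2 Formal Results

**Theorem B.1 (R1: Persistent instability).** *Suppose the market is $h$-common, $n\ge CKh\log^4(2L)$, and $\rho_t\equiv0$. Under every policy, with probability at least $0.9$,*

$$
\mathrm{bp}\ge cLn^2/K^2
$$

*at every moment of the first $\lfloor cLn^2/(Kh)^2\rfloor$ periods.*

**Theorem B.2 (R2: Early commitment).** *Suppose the market is $h$-common, $0<\gamma\le1$, and $n\ge CKh/\gamma$. Put $T_0=\lfloor cn^2/(Kh)^2\rfloor$. Under every policy and commitment schedule, the following holds with probability at least $0.9$. If the run ends by period $T_0$, or if $\sum_{t\le T_0}\rho_t\ge\gamma$, then the final matching satisfies*

$$
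\mathrm{bp}\ge c\gamma^2n^2/K^2 .
$$

**Proposition B.3 (R3: Upper bounds).** *Suppose $h=1$, $L=K$, and the policy is Utility-only. Without commitment, stability is reached in at most $2n^2/K$ expected periods. With constant $\rho>0$ and no horizon, the final matching satisfies $\mathbb E[\mathrm{bp}]\le4\rho n^4/K$.*

**Corollary B.4.** *Take strict common rankings.*

*(a) For fixed $K=L$, constant $\rho=\rho(n)>0$, and no horizon, some sequence of policies achieves final $\mathbb E[\mathrm{bp}]=o(n^2)$ if and only if $\rho n^2\to0$.*

*(b) Start from the empty matching and repeatedly satisfy a uniformly random blocking pair. The expected number of steps to stability is $\Theta(n^3)$. So is the expected number of steps until $\mathrm{bp}<cn^2$.*

**Theorem B.5 (R4: Coarse scores).** *Consider a $q$-level market with $\rho_t\equiv0$ and any policy.*

*(a) Fix $K$, $L$, and $q\ge CK$. With probability tending to one as $n\to\infty$, we have $\mathrm{bp}\ge cLn^2/K^2$ throughout the first $\lfloor2^{cLq/K}\rfloor$ periods.*

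*(b) If $L=K$, the average of $\mathbb E[\mathrm{bp}]$ over the activations of the first $T$ periods is at most $9^qn^2/(2T)$.*

### B.3 Proofs

**Corners and deficits.** We identify active agents with their ranks among the active agents of their side. Removing couples and renumbering preserves Definition 2.1. Let $\mu(a)$ be the rank of $a$'s partner, with $\mu(a)=\infty$ for a single agent.

*Corner $m$* consists of the top $m$ men and the top $m$ women. A member is *covered* if its partner is in the corner, and *uncovered* otherwise. Both sides have the same number $d(m)$ of uncovered members, which we call the *deficit*. Since $m-d(m)$ counts the couples inside the corner, $|d(m+1)-d(m)|\le1$.

A man and a woman form a *strong pair* if each would be eligible for the other. Strong pairs block. Man $i$ and woman $j$ form a strong pair whenever $\mu(i)\ge j+h$ and $\mu(j)\ge i+h$.

Fewer than $i+h$ women have a partner of rank below $i+h$. Apply this to the women of rank at most $\min\{\mu(i),k+1\}-h$. For any corner $k$, it follows that man $i$ has at least

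$$
\min\{\mu(i),k+1\}-i-2h \tag{1}
$$

strong partners of rank at most $k$.

**Lemma B.6 (Deficits force blocking pairs).** *Every matching in an $h$-common market satisfies $\mathrm{bp}\ge\sum_m(d(m)-2h)_+$. It also satisfies $\mathrm{bp}\ge(d(m)-h)_+^2$ for each $m$.*

*Proof.* With $k=n$, the positive part of (1) counts the indices $m\le n$ such that $i+2h\le m<\mu(i)$. For each $m$, at least $d(m)-2h$ men satisfy this condition. Summing gives the first bound.

On each side, at least $d(m)-h$ members of corner $m$ have $\mu\ge m+h$. Every such man forms a strong pair with every such woman. ∎

**Weighted deficits.** Fix an integer $1\le\ell\le L$ and set

$$
Q=\left\lfloor\frac{n}{16K}\right\rfloor,\qquad M=\ell Q,\qquad p=\frac{K}{2n_t^2}.
$$

We assume $Q\ge Ch$, so that $Q\ge n/(32K)$. All estimates for activations assume $n_t\ge n/2$, and hence $K/n_t\le1/(8Q)$.

A given agent is activated and sees a given candidate with probability $p$. A given couple therefore forms with probability at most $2p$. The sum of $p$ over a period is at most $1/(8Q)$.

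A member of corner $m$ with rank $i$ has *depth* $m-i$. For an integer $H\ge h$, define

$$
\omega_H(y)=1+(1+y/H)^{-1/2},\qquad
D_H(m)=\sum_{u\text{ uncovered}}\omega_H(m-u),
$$

where the sum covers both sides. Then $2d(m)\le D_H(m)\le4d(m)$. The weights record a gain when an uncovered agent displaces a worse-ranked one, although the deficit does not change.

Let $\Delta$ be the change in $D_H(m)$ at the next activation. Conditional on the history, call corner $m$ *$H$-pushed* if $\mathbb E[e^{-\theta\Delta}]\le1$ for all $0<\theta\le1/4$.

A *certificate* is a set of ordered strong pairs $(a,u)$ within the corner such that:

- each first coordinate $a$ is covered and occurs as a first coordinate at most $Q$ times;
- if $u$ is uncovered, then $u<\mu(a)$.

Such a pair has value $g(a,u)=1$ if $u$ is covered. Otherwise its value is $g(a,u)=\omega_H(m-\mu(a))-\omega_H(m-u)\in[0,1]$. The value of a certificate is the sum over its pairs.

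**Lemma B.7 (One activation).** *Let $m\le M$ and $d=d(m)$. Let $\kappa$ count the blocking pairs whose formation would lower $D_H(m)$. Then $\kappa\le(d+h)^2$, and under every policy*

$$
\mathbb E[e^{-\theta\Delta}]\le1+16\theta p\kappa\qquad(0<\theta\le1/4). \tag{2}
$$

*If $d\le Q$ and some certificate has value at least $64\kappa$, then the corner is $H$-pushed.*

*Proof.* A new couple falls into one of four cases.

- Both members are covered. Their former partners become uncovered, so $\Delta\ge2$.
- At least one member is outside the corner. Then $\Delta\ge0$, and $\Delta\ge2$ if the other member was covered.
- Both members are uncovered. Then $\Delta\ge-4$. There are $d^2$ such pairs.
- An uncovered agent $u$ displaces a covered agent $u'$. Then $\Delta=\omega_H(m-u')-\omega_H(m-u)\ge-1$.

In the last case, a negative change requires $u'<u$, while blocking requires $u<u'+h$. Hence $\kappa\le d^2+2dh\le(d+h)^2$. Since $\Pr(\Delta<0)\le2p\kappa$ and $e^{4\theta}-1\le8\theta$, we obtain (2).

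For $(a,u)$ in the certificate, let $E_{au}$ be the event that $a$ is activated and sees $u$, and that the other candidates seen include:

- no $u'$ such that $(a,u')$ is in the certificate;
- no uncovered member of the corner;
- fewer than $\ell$ agents of rank at most $M+h$.

Given that $a$ sees $u$, each other candidate is seen with probability $(K-1)/(n_t-1)\le1/(8Q)$. A union bound and Markov's inequality give

$$
\Pr(E_{au})\ge p\left(1-\frac{Q+d}{8Q}-\frac{M+h}{8Q\ell}\right)\ge\frac p2 .
$$

Every candidate eligible for $a$ has rank below $\mu(a)+h\le M+h$. On $E_{au}$ there are therefore at most $\ell\le L$ eligible candidates, and $u$ would accept. Whatever order the policy chooses, $a$ rematches. The new partner is $u$, a covered agent, or an agent outside the corner. In each case $\Delta\ge g(a,u)$.

The events $E_{au}$ are disjoint, and $1-e^{-x}\ge x/2$ on $[0,1]$. Thus

$$
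\mathbb E[e^{-\theta\Delta}]\le1+16\theta p\kappa-\frac{\theta p}{4}\sum g(a,u)\le1. \qquad\blacksquare
$$

**Amplification.** Let $N_H(m)$ count the indices $l\le m$ with $d(l)\ge5H$.

**Lemma B.8 (Earlier deficits push later ones).** *Let $A=2^{24}$, $m\le M$, and $d=d(m)$. Corner $m$ is $H$-pushed whenever*

$$
\min\{N_H(m),Q\}\ge A(d+H)^4/H^3 .
$$

*Proof.* Put $W=\lceil2^{22}(d+H)^4/H^3\rceil$. Then $32(d+H)\le W\le Q$ and $N_H(m)\ge2W$. It suffices to find a certificate of value at least $64(d+H)^2$. Call an uncovered member *deep* if its depth is at least $W$.

*Case 1: there are at least $H$ deep agents.* Fix a deep agent $u$. At least $W/16$ agents $u'$ on its side have depth below $W/16$. Discard those that are uncovered and those whose partner has rank above $m-h$. At least $W/16-d-h\ge W/32$ remain.

For each remaining $u'$, let $a$ be its partner. The pair $(a,u)$ is strong, because $u'\ge u+h$ and $\mu(u)>m\ge a+h$. Since $W\ge16H$, its value is at least

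$$
\left(1+\frac{W}{16H}\right)^{-1/2}-\left(1+\frac WH\right)^{-1/2}
\ge(\sqrt8-1)\sqrt{H/W}.
$$

Using only $W\ge32(d+H)$, we have shown that

$$
\text{each deep agent supplies pairs of total value at least }\sqrt{HW}/32. \tag{3}
$$

Take these pairs for all deep agents. Each first coordinate occurs at most $d\le Q$ times. The total value is at least $H\sqrt{HW}/32\ge64(d+H)^2$.

*Case 2: there are fewer than $H$ deep agents.* Choose a set $\mathcal S$ of $W$ indices $l\le m-W$ with $d(l)\ge5H$. For each man $i$ covered in corner $m$, put

$$
x_i=\#\{l\in\mathcal S: i+3H\le l<\mu(i)\}.
$$

For each $l\in\mathcal S$, at least $5H$ men satisfy $i\le l<\mu(i)$. At most $3H$ of them have $i+3H>l$, and fewer than $H$ are uncovered in corner $m$. Hence $\sum_i x_i\ge HW$.

Apply (1) with $k=m-W$ and discard the deep women. This leaves man $i$ at least $x_i$ covered strong partners. Choose exactly $x_i\le W\le Q$ of them. The resulting certificate has value at least $HW\ge64(d+H)^2$. ∎

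**Commitment in continuous time.** At the end of period $t$, let each temporary couple become permanent at rate one for a duration $-\log(1-\rho_t)$. This reproduces the protocol. Call the accumulated duration $s$ the *lock time*.

Suppose a couple $(i,j)$ leaves. Compare the new corner $m'$ with the old corner

$$
m=m'+\mathbf 1\{m'\ge\min(i,j)\}.
$$

This correspondence is injective. The new corner is contained in the old one and omits at most two of its members. Retained uncovered members stay uncovered, and their depths do not increase.

If both $i$ and $j$ belonged to the old corner, the omitted members are these two covered agents. If neither did, the corner is unchanged. Consequently,

$$
D_H\text{ can fall only at a rate of at most }2d(m),\text{ and by at most }4\text{ each time}. \tag{4}
$$

Let $\widehat M$ start at $M$ and decrease by one whenever a departing couple has $\min(i,j)\le\widehat M$. For every fixed $m_0$, the correspondence maps the new interval $[m_0,\widehat M]$ into the old one. We may therefore bound sums of nonnegative terms over this interval term by term using (4).

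Fix a small absolute constant $\delta\le1/3200$. A *$T$-window* consists of the first $T$ periods, cut short if the run ends or $s$ reaches $\delta$.

By *drift* we mean the expected increment at an activation, or the expected rate of change during locking. Suppose $Z\ge0$ has accumulated drift at most $\Gamma$ at all times up to a stopping time $\tau$ in the window. Optional stopping and Markov's inequality give

$$
\Pr(Z\text{ reaches }z\text{ by }\tau)\le(Z_0+\Gamma)/z. \tag{5}
$$

In the next two lemmas, $\tau$ is a stopping time in a $T$-window before which at least $n/2$ agents per side are active.

**Lemma B.9 (Barrier).** *Let $J\ge1$ and $m_0>20J$. Suppose that, before $\tau$, every corner $m\in[m_0,\widehat M]$ with $d(m)\le20J$ is $H$-pushed. Except with probability $CM^3(T+1)e^{-4J}$, all corners in this interval satisfy $d(m)\ge5J$ through time $\tau$. Without commitment, the interval may be replaced by any fixed subset of it.*

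*Proof.* Consider

$$
Z=\sum_{m=m_0}^{\widehat M}\exp\left(-\frac{D_H(m)-(21-300s)J}{4}\right).
$$

A term with $d(m)\le20J$ has nonpositive drift at activations. By (4), its drift during locking is at most its value times $40J(e-1)-75J$, which is negative.

A term with $d(m)>20J$ is at most $e^{-4J}$. By (2) and (4), its drift is at most $16pM^2e^{-4J}$ at an activation and $4Me^{-4J}$ during locking. Initially $d(m)=m$, so every term starts in this class.

By (5), $Z$ stays below one except with the stated probability. While $Z<1$, every corner in the sum has $4d(m)\ge D_H(m)>20J$. For a fixed subset, sum only over that subset. ∎

**Lemma B.10 (Bootstrap).** *Suppose that, before $\tau$, we have $N_h(m)\ge Q/8$ for all $m\in[M/2,\widehat M]$. There is an absolute constant $\alpha>0$ such that, except with probability $CM^3(T+1)e^{-cQ^{1/4}}$, we have $d(m)\ge\alpha Q$ on $[3M/4,\widehat M]$ through time $\tau$.*

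*Proof.* Set $A'=41^4A$ and define

$$
H_1=\left\lfloor\frac1{21}\left(\frac{h^3Q}{8A}\right)^{1/4}\right\rfloor,\quad
m_1=\lceil M/2\rceil,\quad
H_{k+1}=2H_k,\quad m_{k+1}=m_k+A'H_k .
$$

Since $Q\ge Ch$, we have $h\le H_1\le Q/(8A')$ and $H_1\ge cQ^{1/4}$. Continue to the last $k$ with $A'H_k\le Q/8$. Throughout, $20H_k<m_k\le3M/4$.

Let $P_k$ assert that $d(m)\ge5H_k$ on $[m_k,\widehat M]$. If $m\ge m_1$ and $d(m)\le20H_1$, then $A(d(m)+h)^4/h^3\le Q/8$. Lemma B.8 makes this corner $h$-pushed, so Lemma B.9 applies to $P_1$ with $J=H_1$.

While $P_k$ holds, every corner $m\in[m_{k+1},\widehat M]$ has $N_{H_k}(m)\ge A'H_k$. If also $d(m)\le20H_{k+1}=40H_k$, the corner is $H_k$-pushed. Thus Lemma B.9 applies to $P_{k+1}$, with the process also stopped at the first failure of $P_k$.

The failure probabilities sum to at most $CM^3(T+1)e^{-4H_1}$. The last $H_k$ exceeds $Q/(16A')$, so we may take $\alpha=1/(4A')$. ∎

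**Proposition B.11 (Persistent deficit).** *Suppose $Q\ge Ch\log^4(2\ell)$, and put $T=\lfloor\delta MQ/h^2\rfloor$. Under every policy and schedule, with probability at least $0.95$, the following hold throughout the $T$-window: at least $n/2$ agents per side are active, and*

$$
d(m)\ge\alpha Q\qquad\text{for all }3M/4\le m\le7M/8 .
$$

*Proof.* We establish the hypothesis of Lemma B.10. Let

$$
f(x)=\min\{1,e^{-(x-20h)/(4h)}\},\qquad
\Phi=\sum_{m\le\widehat M}f(D_h(m)).
$$

Every corner with $d(m)<5h$ contributes one. Initially $\Phi\le\sum_{m\ge1}e^{5-m/(2h)}\le Ch$. Stop when the window ends, fewer than $n/2$ agents per side are active, $\widehat M<7M/8$, or $\Phi\ge M/4$.

*Activations.* A term with $D_h(m)\le20h$ cannot increase. For the other terms, $f(D_h+\Delta)\le f(D_h)e^{-\Delta/(4h)}$, so $h$-pushed corners have nonpositive drift.

Group the remaining corners by $k=\lfloor d(m)/h\rfloor\ge5$. By (2), each term in group $k$ has drift at most $4ph(k+2)^2e^{5-k/2}$. By Lemma B.8, each corner in this group satisfies

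$$
\min\{N_h(m),Q\}<A(k+2)^4h .
$$

If $Q\ge A(k+2)^4h$, the group has at most $A(k+2)^4h$ members. Indeed, its corners all have deficit at least $5h$, so $N_h$ takes distinct positive values on them.

Otherwise the group has at most $M<\ell A(k+2)^4h$ members. In this case $(k+2)^4>Q/(Ah)\ge(4\log(2\ell))^4$, so $\ell\le e^{(k+2)/4}$. The drift of $\Phi$ is therefore at most

$$
4Aph^2\sum_{k\ge5}(k+2)^6e^{5-k/2+(k+2)/4}\le Cph^2 .
$$

Over the window this sums to at most $Ch^2T/Q\le C\delta M$.

*Locking.* By (4), a term with deficit $d$ has drift at most $4(d/h)e^{5-d/(2h)}\le C$. The accumulated contribution of all terms is at most $C\delta M$.

By (5), $\Phi$ reaches $M/4$ with probability at most $C(\delta+h/M)$. Couples leave at rate at most $n$, and $\widehat M$ decreases at rate at most $2M$. By Markov's inequality, the other two premature stops have probabilities at most $2\delta$ and $16\delta$.

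Before stopping, $N_h(m)\ge m-\Phi\ge M/4$ for $m\in[M/2,\widehat M]$. Lemma B.10 therefore applies. Since $T\le M^2$, it fails with probability at most $C(\ell Q)^5e^{-cQ^{1/4}}$. Choosing first $\delta$ small and then the constant in the hypothesis large makes the total failure probability at most $0.05$. ∎

**Proof of Theorem B.1.** Apply Proposition B.11 with $\ell=L$. The lock time stays zero, so the window lasts $\lfloor\delta LQ^2/h^2\rfloor$ periods. Throughout it, Lemma B.6 gives

$$
\mathrm{bp}\ge(M/8-1)(\alpha Q-2h)\ge cLn^2/K^2. \qquad\blacksquare
$$

**Proof of Theorem B.2.** Apply Proposition B.11 with $\ell=1$, choosing $c$ so that $T_0\le T$. Call an agent *elite* if its original rank is at most $m^*=\lfloor7Q/8\rfloor$. Define three counts:

- $Y$ counts permanent couples with exactly one elite member;
- $X$ counts temporary couples of an elite man and a non-elite woman;
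- $V$ counts single elite men.

Put $\beta=\alpha/64$. Stop when the window ends, the conclusion of Proposition B.11 fails, more than $Q/16$ elite agents have left, or $Y\ge\beta Q/4$. The third event has probability at most $32\delta\le0.01$.

Before stopping, the numbers of active elite men and women lie in $[3Q/4,7Q/8]$ and differ by at most $Y$. The corner indexed by the smaller number has at least $\alpha Q$ uncovered men. All are elite, and at most $Y$ have elite partners. Hence $X+V\ge\alpha Q/2$.

*Many mixed couples exist at the end of each period.* At most $3Q$ active women are elite or have a partner of original rank below $m^*+h$. If an activated single elite man sees none of them, his first proposal succeeds and $X$ increases. This has probability at least $V/(4n_t)$.

An activation lowers $X$ by at most one, because a new couple that dissolves two counted couples is itself counted. A decrease requires either a counted man to take an elite woman, or a counted woman to take a man of original rank below $m^*+h$. There are at most $3QX$ such pairs, so a decrease has probability at most $3X/(8n_t)$. Writing $X'$ for the next value,

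$$
\mathbb E[e^{-(X'-X)}]\le1+\frac{X-V/8}{n_t}\le1+\frac{2X-4\beta Q}{n_t}.
$$

Separating the cases $X\le\beta Q$ and $\beta Q<X\le Q$ gives

$$
\mathbb E[e^{-X'}]\le\left(1-\frac{2\beta Q}{n_t}\right)e^{-X}+\frac{2Q}{n_t}e^{-\beta Q}.
$$

Iterate over the $2n_t$ activations of a period. At their end,

$$
\mathbb E\left[e^{-X}\mathbf 1\{\text{not stopped}\}\right]\le e^{-4\beta Q}+\beta^{-1}e^{-\beta Q}.
$$

There are at most $Q^2$ periods. Thus, except with probability $CQ^2e^{-\beta Q/2}$, every locking phase before stopping begins with $X\ge\beta Q/2$. Stop also if this fails.

*Commitment preserves mixed couples.* Before stopping, fewer than $\beta Q/4$ mixed couples have left. Hence $Y$ increases at rate at least $\beta Q/4$ during locking, and the stopped process

$$
\exp\left(-Y+(1-e^{-1})\beta Qs/4\right)
$$

is a supermartingale. The probability that it reaches $s=\delta\gamma$ with $Y<\beta\delta\gamma Q/8$ is at most $e^{-c\gamma Q}$.

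Since $\gamma Q\ge Ch$, the exceptional events have total probability at most $0.1$. Suppose none occurs. If $Y$ reaches $\beta Q/4$, or if $s$ reaches $\delta\gamma$ by period $T_0$, then $Y\ge\beta\delta\gamma Q/8$. This covers the case $\sum_{t\le T_0}\rho_t\ge\gamma$, because $-\log(1-\rho_t)\ge\rho_t$.

In the original ranks, the final matching then has $d(m^*)\ge Y/2$. Lemma B.6 gives $\mathrm{bp}\ge(Y/2-h)^2\ge c\gamma^2Q^2$.

In the remaining case, the run ends inside the window. Its active agents already form at least $(\alpha Q-h)^2\ge cQ^2$ blocking pairs. ∎

**Proof of Proposition B.3.** Let $k$ be the largest integer such that active man $i$ is matched to active woman $i$ for all $i\le k$. By induction on $i$, none of these agents belongs to a blocking pair of active agents. The number $S$ of other active men therefore never increases, either at activations or during locking.

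Suppose $S>0$, and man $k+1$ is activated and sees woman $k+1$. Every better candidate rejects him and she accepts, so $S$ decreases. A period therefore reduces $S$ with probability at least $1-e^{-K/n}\ge K/(2n)$. The period $\sigma$ in which $S$ reaches zero satisfies $\mathbb E[\sigma]\le2n^2/K$.

The expected number of couples leaving in periods $1,\dots,\sigma$ is at most $\rho n\,\mathbb E[\sigma]$. The other agents end up assortatively matched among themselves. Every final blocking pair must therefore contain a member of an early couple, and each such couple accounts for at most $2n$ pairs. ∎

**Proof of Corollary B.4.** Proposition B.3 gives sufficiency in (a). If $\rho n^2$ stays bounded away from zero along a subsequence, so does $\rho T_0$. Theorem B.2 with a fixed $\gamma>0$ then gives necessity.

For (b), take $K=L=1$ and $\rho=0$. Each activation selects a uniformly random pair and matches it if it blocks. The successful activations are exactly the stated dynamics, and an activation succeeds with probability $\mathrm{bp}/n^2$. Theorem B.1 gives $\Omega(n^3)$ expected successes before $\mathrm{bp}<cn^2$. Proposition B.3 bounds the expected number of activations until stability by $4n^3$. ∎

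**Proof of Theorem B.5.** For (a), take $\ell=L$ and $w=2^{46}$. Since $q\ge CK$, we may assume $Q\ge40wh$. Call the positive multiples of $h$ *boundaries*. We first extend amplification to deficits smaller than $h$.

*Claim.* Let $1\le J\le2h$, and let $m\le M$ be a boundary with $d(m)\le40J$. If the preceding $2w$ boundaries have deficit at least $5J$, then corner $m$ is $h$-pushed.

In a $q$-level market, an agent can displace only someone of a worse level. Hence $\kappa\le d(m)^2$ in Lemma B.7, and a certificate of value $2^{17}J^2$ suffices. Define deep agents using $W=wh\ge32(d(m)+h)$. If at least $J$ agents are deep, then (3) with $H=h$ gives a certificate of value at least $Jh\sqrt w/32\ge2^{17}J^2$.

Otherwise choose $w$ boundaries $l\le m-W$ with $d(l)\ge5J$. Say that agent $a$ *crosses* $l$ if $a\le l<\mu(a)$. Each chosen boundary is crossed by at least $4J$ men and $4J$ women who are covered in corner $m$. A man and a woman crossing the same boundary form a strong pair.

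Consider a covered man who crosses $x\ge1$ chosen boundaries. He has at least $4J$ covered strong partners. By (1) with $k=m-W$, he also has at least $(x-1)h-2h-J\ge(x-5)h$ of them. Use the first bound when $x\le16$ and the second otherwise. In both cases we can choose $\lceil xJ/4\rceil\le Q$ partners.

The numbers $x$ sum to at least $4Jw$, so this certificate has value at least $wJ^2$. This proves the claim.

*A small deficit persists.* Put

$$
R=\left\lfloor\frac{M}{8wh}\right\rfloor,\qquad T=2^R,\qquad J_k=2^k\lceil2^{1-R}h\rceil .
$$

Then $R\ge\max\{5,cLq/K\}$, and $R$ stays bounded as $n\to\infty$. Thus $J_0$ grows linearly in $n$. For large $n$,

$$
10J_0\le h,\qquad J_{R-1}\le2h\le J_R,\qquad 25J_0T\le Q .
$$

Fix a boundary $m\le M$. Its deficit starts at $m\ge10J_0$. An activation lowers it by at most one, and does so with probability at most $2p\,d(m)^2$. To fall below $5J_0$, it must make at least $5J_0$ downward steps from values at most $10J_0$.

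Over $T$ periods, the conditional probabilities of such steps sum to at most $25J_0^2T/Q\le J_0$. The exponential Markov inequality bounds the probability of $5J_0$ such steps by $e^{(e-1)J_0-5J_0}$. Hence, with probability $1-o(1)$, all boundaries up to $M$ retain deficit at least $5J_0$ for $T$ periods.

*The deficit doubles every $2w$ levels.* For $k=1,\dots,R$, apply the claim with $J=J_{k-1}$ and Lemma B.9 with $J=J_k$, stopping if the preceding bound fails. With probability $1-o(1)$, throughout the $T$ periods,

$$
d(m)\ge5J_k\quad\text{at every boundary }m\in[(2wk+1)h,M].
$$

Take $k=R$ and use $|d(m+1)-d(m)|\le1$. This gives $d(m)\ge9h$ on $[M/4+2h,M]$. Therefore $N_h(m)\ge Q/8$ for $M/2\le m\le M$. Lemmas B.10 and B.6 now give $\mathrm{bp}\ge cMQ$ throughout, with probability $1-o(1)$. This proves (a).

For (b), number the levels from best to worst, and give a couple with levels $i,j$ the weight $3^{2q-i-j}$. A new couple has at least three times the weight of each couple it dissolves. The total weight is an integer that increases at every rematching and never exceeds $n9^q$. There are thus at most $n9^q$ rematchings.

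Every blocking pair in this market is strong. With $L=K$, an activation succeeds whenever the agent sees a blocking partner, which has probability at least $\mathrm{bp}/n^2$. Summing over the $2nT$ activations proves (b). ∎

## C Limitations and Future Directions

### C.1 Limitations

The constants are far from optimal, and the results make no numerical prediction for the $50\times50$ experiment of Fan et al. We assume equal sides, mutual acceptability, uniform exposure, and an empty initial matching. The proofs also use two features of their algorithm: proposers cannot abstain, and receivers accept every strict improvement. The exponential example additionally requires equally populated levels and no commitment.

### C.2 Future Directions

Our matching upper bounds assume $L=K$. The optimal dependence on $K$ and $L$ for smaller budgets remains open, as does the dependence of the commitment threshold on $K$. It would also be useful to determine whether learning on the receiver's side, through adaptive reservation utilities, can stop the cascade using only local information.
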